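# The Dimension Threshold for Computational Differential Privacy: Tight Oracle and Cryptographic Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy (CDP) protects individuals only against efficient adversaries. Bun, Chen and Vadhan (TCC 2016) showed that this relaxation is of little use in dimension $d=O(\log k)$, where $k$ is the security parameter. If error is measured by an $L_p$ norm on $\mathbb R^d$, or by a suitable metric of doubling dimension $d$, then an efficient CDP mechanism can be converted into an efficient differentially private one at a constant factor in error.

We determine the cost of conversion for $\omega(\log k)\le d\le\mathrm{poly}(k)$. For $L_p$ error with $p\ge2$, a factor $O(\sqrt{d/\log k})$ suffices. For every factor of smaller order, there is an oracle relative to which it is unattainable, for all $p\ge1$, by strict polynomial-time mechanisms with constant $\varepsilon$ and negligible $\delta$. For general metrics, a factor $O(d/\log k)$ suffices. Assuming exponentially secure injective pseudorandom generators and sub-exponentially secure indistinguishability obfuscation, this is optimal for metrics that are specified by public parameters and whose balls can be sampled up to negligible error. In both settings, constant-factor conversion ends exactly at logarithmic dimension.

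## 1 Introduction

Differential privacy [DMNS06] limits what any observer can infer about one individual from the output of a data analysis. Computational differential privacy [MPRV09] asks for this guarantee only against polynomial-time observers. In the client-server model, where one trusted curator holds the data, it has been difficult to tell when the weaker requirement helps.

Bun, Chen and Vadhan [BCV16] gave a task that is feasible with CDP and infeasible with differential privacy. Under stronger assumptions, Ghazi et al. [GIK+23] gave one for which differential privacy is impossible. The answers in these tasks are proofs and obfuscated circuits, and their quality is not a distance from a true answer.

When quality is a distance, the earlier results point the other way. Groce, Katz and Yerukhimovich [GKY11] showed that CDP gives essentially no advantage for $L_p$ error in constant dimension. Allowing a constant factor in error, [BCV16, Theorem 5 and Corollary 1] extended this to dimension $O(\log k)$ and to a class of metrics of doubling dimension $O(\log k)$. That proof pays for a ratio of ball volumes, which ceases to be polynomial in higher dimension. It leaves open whether a different conversion could go further. For example, a conversion could run the CDP mechanism many times and average away whatever is hidden in its noise.

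In this work, we show that logarithmic dimension is the limit in two precise senses, and we find the factor lost beyond it.

**Theorem 1 ($L_p$ error, informal).** *Let $\omega(\log k)\le d\le\mathrm{poly}(k)$.*

1. *For $2\le p\le\infty$, one call to an efficient CDP mechanism with $L_p$ error $\alpha$ in $\mathbb R^d$ yields a differentially private mechanism with error $O(\alpha\sqrt{d/\log k})$.*
2. *For every $1\le g=o(\sqrt{d/\log k})$, there is an oracle relative to which some query has an efficient CDP mechanism with error $\alpha$, but no strict polynomial-time $(O(1),\mathrm{negl}(k))$-differentially private mechanism with error $g\alpha$. One query works for all $1\le p\le\infty$.*

**Theorem 2 (General metrics, informal).** *Let $\omega(\log k)\le d\le\mathrm{poly}(k)$. Consider metrics of doubling dimension at most $d$ that meet the other conditions of [BCV16], with negligible error allowed in sampling.*

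1. *Every efficient CDP mechanism can be made differentially private at a factor $O(d/\log k)$ in error.*
2. *Assume exponentially secure injective pseudorandom generators and sub-exponentially secure indistinguishability obfuscation. For every $4\le g=o(d/\log k)$, there are such a metric and a query, specified by public parameters, for which efficient CDP achieves error $3$ and efficient differential privacy cannot achieve error below $g$.*

**Scope of the lower bounds.** Theorem 1 needs no cryptographic assumption. It rules out conversions that use the mechanism and the query as black boxes, as the low-dimensional conversions of [GKY11, BCV16] do. We do not prove its lower bound without an oracle. The proof uses a strict bound on running time, which is the notion of efficiency in [BCV16], and does not cover expected polynomial time. For $p<2$ it locates the threshold but leaves the exact factor open. Theorem 2 uses no oracle, but its metric is cryptographic. Both tasks have inefficient differentially private solutions.

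**Our Constructions and Techniques.** For $L_p$ error, the obstacle is averaging. We hide two nearby centers, $v_0$ and $v_1=v_0+b$, where $b$ is a random sign vector. The CDP mechanism privately chooses a center and adds a pseudorandom sign vector to it. To an unbounded observer, this vector identifies a row of the dataset. A differentially private mechanism can remove the vector by averaging, but only around a center that it can sample often.

We exhibit datasets $D_+$ and $D_-$ that differ in $O(\log k)$ rows. On $D_+$ the mechanism sees only $v_1$, and accuracy forces its output to correlate with $b$. By group privacy, the same correlation occurs on $D_-$ with inverse-polynomial probability. On $D_-$, however, samples around $v_1$ are rare, and collecting more than a constant number of them has a much smaller inverse-polynomial probability. A short identity shows that any correlation with $b$ obtained from so few samples exposes a product of their sign vectors, and hence a row. This attack, in the spirit of fingerprinting [BUV14], is reliable when $d/g^2=\omega(\log k)$.

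For general metrics, points are short sketches of sets, and distance is the size of the symmetric difference. Near the true answer, an efficient algorithm can only name sets that contain a short authenticated commitment to a row. Moving to a random nearby point adds elements to the set but almost never removes the commitment. We then re-identify the row, following [DNR+09, BCV16].

## 2 Preliminaries

### 2.1 (Computational) Differential Privacy

All objects are indexed by $k$, which we usually suppress. The parameters $d,g,n,\lambda$ are polynomially bounded positive integers. They and the error bound $\alpha>0$ are computable in time $\mathrm{poly}(k)$. The parameter $\varepsilon>0$ is a rational constant. A mechanism is *efficient* if it is a probabilistic Turing machine that always halts in time $\mathrm{poly}(k)$. Two datasets in $\mathcal X^n$ are *adjacent* if they differ in at most one row.

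**Definition 1.** A mechanism $M$ is *$(\varepsilon,\delta)$-differentially private (DP)* if, for all adjacent $D,D'$ and all tests $T$,
$$\Pr[T(M(D))=1]\le e^\varepsilon\Pr[T(M(D'))=1]+\delta .$$
It is *$\varepsilon$-IND-CDP* if, for every polynomial size bound, this holds with one negligible $\delta$ for all circuits $T$ of that size. It is *$\varepsilon$-PURE-SIM-CDP* if there is a possibly inefficient $(\varepsilon,0)$-DP mechanism $M'$ such that, for every sequence of datasets, polynomial-size circuits distinguish $M(D)$ from $M'(D)$ with negligible advantage.

PURE-SIM-CDP implies IND-CDP. Our examples satisfy the former, and our conversions assume only the latter. Relative to an oracle, mechanisms and adversaries may both query it, and the adversary's circuit may depend on it arbitrarily.

We use *group privacy*: if $M$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ in $t$ rows, then
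$$\Pr[M(D)\in S]\le e^{t\varepsilon}\big(\Pr[M(D')\in S]+t\delta\big).$$
We write $\mathrm{Geo}(\varepsilon)$ for the distribution on $\mathbb Z$ with mass proportional to $e^{-\varepsilon|z|}$. Adding it to a count is $(\varepsilon,0)$-DP. Efficient mechanisms sample it up to negligible statistical error.

### 2.2 Utility

A mechanism is *$\alpha$-accurate* for a query $q$ if, on every $D$, its output is within distance $\alpha$ of $q(D)$ except with negligible probability.

We normalize norms as $\|v\|_p=(\frac1d\sum_j|v_j|^p)^{1/p}$. This does not change ratios of errors, and it gives $\|v\|_1\le\|v\|_p\le\|v\|_\infty$. Inner products are not normalized. Products and powers of vectors are taken coordinatewise.

**Definition 2.** A discrete metric space, whose points are strings of length $\mathrm{poly}(k)$, has *property $\mathcal L(d)$* if:

1. Every ball of radius $r$ is covered by $2^d$ balls of radius $r/2$.
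2. The size $V(r)$ of a ball of radius $r$ does not depend on its center.
3. Membership in a given ball can be tested efficiently.
4. Given a center and a radius, one can efficiently sample a point of the ball, with a distribution negligibly close to uniform.

For $d=O(\log k)$ this is property $\mathcal L$ of [BCV16], with a tolerance for sampling error that does not affect their theorem.

### 2.3 Cryptographic Tools

Only Section 4 uses the following assumption.

**Assumption 1.**

(a) There are a constant $c_0\in(0,1]$ and a polynomial-time injective length-tripling function $\mathrm{PRG}$ with the following property. For all large $\ell$, circuits of size $2^{c_0\ell}$ distinguish its output on a uniform $\ell$-bit seed from uniform with advantage at most $2^{-c_0\ell}$.

(b) There is an efficient, functionality-preserving obfuscator [BGI+12] with the following property. Obfuscations of equivalent circuits of equal polynomial size are distinguished by circuits of size $2^{k^{\Omega(1)}}$ with advantage at most $2^{-k^{\Omega(1)}}$.

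Part (a) follows from exponentially hard one-way permutations [GL89]. It gives a sub-exponentially secure *puncturable* pseudorandom function $F_K$ [GGM86, BW13]. That is, for any input $c^*$, one can derive a key that evaluates $F_K$ everywhere else, and $F_K(c^*)$ remains pseudorandom given this key.

## 3 Separating CDP and Differential Privacy for $L_p$ Error

**Theorem 3.** *Let $\varepsilon\le1$ and $g=o(\sqrt{d/\log k})$. There is an oracle relative to which an efficiently computable query $q:\mathcal X^n\to\mathbb R^d$ has the following properties.*

1. *An efficient $\varepsilon$-PURE-SIM-CDP mechanism is $5$-accurate for $q$ in $\|\cdot\|_\infty$.*
2. *For every constant $\varepsilon'$, no efficient $(\varepsilon',\mathrm{negl}(k))$-DP mechanism $M$ satisfies $\Pr[\|M(D)-q(D)\|_1\le5g]\ge2/3$ for all $D$ and all large $k$.*

Since every $L_p$ norm lies between these two norms, this proves the second part of Theorem 1.

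### 3.1 Construction

Since $d/g^2=\omega(\log k)$, we can choose $\lambda$ with $\lambda=\omega(\log k)$ and $\lambda=o(d/g^2)$. Set
$$\varepsilon_0=\varepsilon/2,\qquad N=(56g)^2,\qquad w=(N+2)\lambda,\qquad n=7\lambda w .$$
For each $k$, sample the following objects independently.

- **Row secrets:** uniform $s_1,\dots,s_n\in\{0,1\}^k$.
- **Special rows:** a uniform tuple $U=(u_1,\dots,u_{2\lambda})$ of distinct elements of $[n]$.
- **Centers:** a sum $v_0$ of $N-1$ independent uniform vectors in $\{\pm1\}^d$, and one more such vector $b$. Put $v_1=v_0+b$.
- **Tables:** for each $i\in[n]$ and $r\in\{0,1\}^\lambda$, a uniform triple $R(i,r)=(\theta,\xi^0,\xi^1)$, where $\theta\in\{j2^{-k}:1\le j\le2^k\}$ and $\xi^0,\xi^1\in\{\pm1\}^d$.

Let $\mathcal X=\{0,1\}^k\cup\{\bot\}$. Row $i$ of $D$ is *correct* if it equals $s_i$, and *wrong* otherwise. Let $m(D)$ count the wrong rows, and let $m_U(D)$ count the wrong rows in $U$. Let $i(D)$ be the index of the first correct row. Define
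$$\pi(D)=\frac1{1+\exp(\varepsilon_0(m_U(D)-\lambda))}.$$

**The oracle.** On input $(1^k,D,r)$, the oracle returns $m(D)$ and a vector $x(D,r)$. If $m(D)>w$, the vector is $0$. Otherwise the oracle reads $(\theta,\xi^0,\xi^1)=R(i(D),r)$ and returns
$$x(D,r)=\begin{cases}v_1+\xi^1&\text{if }\theta\le\pi(D),\\ v_0+\xi^0&\text{otherwise.}\end{cases}$$

**The query.** Let $\varphi(t)$ equal $1$ for $t\le\lambda$, equal $0$ for $t\ge(N+1)\lambda$, and be linear in between. Define
$$q(D)=\varphi(m(D))\,x(D,0^\lambda).$$

### 3.2 An Inefficient Differentially Private Algorithm

The mechanism $M^{\rm unb}$ knows the secrets of the oracle. It samples $Z\leftarrow\mathrm{Geo}(\varepsilon_0)$, a bit $\sigma$ that equals $1$ with probability $\pi(D)$, and a uniform $\xi\in\{\pm1\}^d$. It outputs
$$\varphi(m(D)+Z)\,(v_\sigma+\xi).$$

**Lemma 1.** *$M^{\rm unb}$ is $(\varepsilon,0)$-DP.*

*Proof.* Changing one row changes $m$ and $m_U$ by at most one. It therefore changes each of $\pi$ and $1-\pi$ by a factor of at most $e^{\varepsilon_0}$. So $m(D)+Z$ and $\sigma$ are each $(\varepsilon_0,0)$-DP, and the output is a post-processing of them. ∎

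### 3.3 A SIM-CDP Algorithm

The mechanism $M^{\rm CDP}$ samples $Z\leftarrow\mathrm{Geo}(\varepsilon_0)$ and a uniform $r\in\{0,1\}^\lambda$. With one oracle query, it outputs
$$\varphi(m(D)+Z)\,x(D,r).$$

We use the known fact that a random table is a pseudorandom generator even against circuits that depend on it (see [DGK17]). Appendix A proves the form we need.

**Lemma 2.** *With probability one over the oracle, the following holds for all large $k$ and all $i\in[n]$. No oracle circuit of size $2^{\lambda/10}$ distinguishes $R(i,r)$, for uniform $r$, from a fresh uniform triple with advantage greater than $2^{-\lambda/4}$.*

**Lemma 3.** *With probability one over the oracle, $M^{\rm CDP}$ is $\varepsilon$-PURE-SIM-CDP and $5$-accurate in $\|\cdot\|_\infty$.*

*Proof.* We have $|Z|\le\lambda$ except with negligible probability. If $m(D)>w$, then $q(D)$ and $M^{\rm CDP}(D)$ are zero. So is $M^{\rm unb}(D)$ whenever $|Z|\le\lambda$.

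Now suppose $m(D)\le w$. Given $Z$, the output is computed from $R(i(D),r)$ by a polynomial-size circuit with $v_0,v_1,m(D)$ and $\lfloor2^k\pi(D)\rfloor$ hardwired. On a fresh uniform triple, this computation produces $M^{\rm unb}(D)$ up to statistical distance $2^{-k}$. Since $\lambda=\omega(\log k)$, Lemmas 1 and 2 give privacy.

For accuracy, note that $\|x(D,r)-x(D,0^\lambda)\|_\infty\le3$ and $\|x(D,r)\|_\infty\le N+1$. When $|Z|\le\lambda$, adding $Z$ changes $\varphi$ by at most $1/N$. The error is then at most $3+(N+1)/N\le5$. ∎

### 3.4 Infeasibility of Differential Privacy

Fix a constant $\varepsilon'>0$ and a mechanism $M$ that makes at most $Q=k^c$ oracle queries. Let $J$ be the least even integer with $J\ge2(c+1)\ln k/\varepsilon_0$. Then $J=O(\log k)$, so $J\le\lambda$ for large $k$, and
$$Qe^{-\varepsilon_0J/2}\le1/k.\tag{1}$$
Set
$$T=\lceil4\varepsilon'/\varepsilon_0\rceil+1,\qquad \gamma=\frac1{448g},\qquad \tau=2^{-T}\gamma .$$
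Since $T$ is a constant, $\tau^2d=\omega(\lambda)$.

Starting from $(s_1,\dots,s_n)$, form $D_+$ by replacing rows $u_1,\dots,u_{\lambda-J}$ with $\bot$. Form $D_-$ by replacing rows $u_1,\dots,u_{\lambda+J}$ with $\bot$. These datasets differ in $2J$ rows.

In any run of $M$, let $y\in\{\pm1\}^d$ be the vector of signs of its output, with $\mathrm{sign}(0)=1$. We consider two kinds of events.

- $\mathsf{Corr}$ is the event $\langle y,b\rangle\ge\gamma d$.
- $\mathsf{Trace}_i$ is the event that there are distinct pairs $(i_1,r_1),\dots,(i_t,r_t)$, with $1\le t\le T$ and $i_1=i$, such that
$$\Big|\Big\langle y,\ b^{t+1}\prod_{a=1}^t\xi^1(i_a,r_a)\Big\rangle\Big|\ge\tau d .$$

Once the oracle is fixed, each event is a fixed set of outputs. In the next three lemmas, probabilities are over both the oracle and the coins of $M$, and no privacy is assumed.

**Lemma 4.** *On input $D_+$, the probability that $\|M(D_+)-q(D_+)\|_1\le5g$ and $\mathsf{Corr}$ fails is $o(1)$.*

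*Proof.* Consider a modified run in which every query with $m(D)\le w$ is answered with $v_1+\xi^1$. Given $u_1,\dots,u_{\lambda-J}$, this run is independent of the rest of $U$ and of all the values $\theta$.

Fix one of its queries $D$ with $m(D)\le w$. The probability that at least $J/2$ of the remaining special rows are wrong in $D$ is at most
$$\Big(\frac{2\lambda w}{n-\lambda}\Big)^{J/2}\le3^{-J/2}\le e^{-\varepsilon_0J/2}.$$
Otherwise $m_U(D)\le\lambda-J/2$, so $\theta>\pi(D)$ has probability at most $e^{-\varepsilon_0J/2}+2^{-k}$. By (1) and a union bound, the real and modified runs agree with probability $1-o(1)$.

In the modified run, $y$ is independent of $b$ given $v_1$. Given $v_1$, the coordinates of $b$ are independent. By symmetry among the $N$ summands, $\mathbb E[b\mid v_1]=v_1/N$. Hoeffding's inequality now gives
$$\langle y,b\rangle\ge\langle y,v_1\rangle/N-\gamma d\tag{2}$$
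except with probability $e^{-\gamma^2d/2}$. Hence (2) also holds in the real run with probability $1-o(1)$.

Each coordinate of $v_1$ has second moment $N$ and fourth moment at most $3N^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{N/3}$. By Chebyshev's inequality, $\|v_1\|_1\ge\sqrt N/2=28g$ with probability $1-O(1/d)$.

Finally, $\|q(D_+)-v_1\|_\infty\le2$, so an accurate output is within $7g$ of $v_1$ in $\|\cdot\|_1$. For real $a$ and $v$ we have $\mathrm{sign}(a)v\ge|v|-2|a-v|$. Thus
$$\langle y,v_1\rangle\ge(28g-14g)d=2\gamma Nd,$$
and (2) gives $\mathsf{Corr}$. ∎

**Lemma 5.** *On input $D_-$, the probability that $\mathsf{Corr}$ holds and every $\mathsf{Trace}_i$ fails is at most $e^{-\varepsilon_0JT/2}+\mathrm{negl}(k)$.*

*Proof.* Modify the oracle to treat rows $u_1,\dots,u_{\lambda+J}$ as wrong in every query. The modified run is independent of their secrets, so it agrees with the real run except with probability $2\lambda Q2^{-k}$. We analyze the modified run.

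Every query now has $\pi(D)\le e^{-\varepsilon_0J}$. So only table entries with $\theta\le e^{-\varepsilon_0J}$ can produce an answer around $v_1$. Each newly consulted entry has a fresh $\theta$. By (1), the probability of consulting $T$ or more such entries is at most
$$(Qe^{-\varepsilon_0J})^T\le e^{-\varepsilon_0JT/2}.$$

Fix all randomness except $b$ and the vectors $\xi^1(i,r)$. The run becomes a decision tree that adaptively reads vectors of the form $b+\xi^1(i,r)$. Condition on a leaf at which it has read $b+\xi_1,\dots,b+\xi_t$, from $t<T$ distinct entries. The leaf determines $y$. It also determines the set $W$ of coordinates at which all $t$ of these vectors are zero, where $W=[d]$ if $t=0$.

At a coordinate $j\in W$, two equally likely assignments remain: $b_j=1$ with all $\xi_{a,j}=-1$, and its negation. Different coordinates remain independent. Therefore
$$\Big|\sum_{j\in W}y_jb_j\Big|<\tau d\tag{3}$$
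except with probability $2e^{-\tau^2d/2}$, which is negligible.

The indicator of $j\in W$ is $2^{-t}\prod_{a=1}^t(1-b_j\xi_{a,j})$. Expanding the product gives
$$2^t\sum_{j\in W}y_jb_j=\langle y,b\rangle+\sum_{\emptyset\ne S\subseteq[t]}(-1)^{|S|}\Big\langle y,\ b^{|S|+1}\prod_{a\in S}\xi_a\Big\rangle .$$
If every $\mathsf{Trace}_i$ fails, each term of the last sum has absolute value below $\tau d$. Together with (3), this gives $\langle y,b\rangle<2^{t+1}\tau d\le\gamma d$, so $\mathsf{Corr}$ fails. ∎

**Lemma 6.** *Let $D_-^i$ be $D_-$ with row $i$ replaced by $\bot$. On input $D_-^i$, the probability of $\mathsf{Trace}_i$ is negligible, uniformly in $i$.*

*Proof.* Except with probability $Q2^{-k}$, the run agrees with one in which the oracle always treats row $i$ as wrong. That run never consults $R(i,\cdot)$. Fix a tuple of pairs in the definition of $\mathsf{Trace}_i$. The factor $\xi^1(i,r_1)$ makes the product a uniform sign vector independent of $y$. Hoeffding's inequality and a union bound give probability at most
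$$2T(n2^\lambda)^Te^{-\tau^2d/2}=2^{O(\lambda)-\omega(\lambda)}. \qquad∎$$

*Proof of Theorem 3.* Part 1 holds with probability one by Lemma 3.

For a fixed oracle, let $\beta_+$, $\beta_-$ and $\beta_i$ be the probabilities, over the coins of $M$, of the events in Lemmas 4, 5 and 6. Suppose that at security parameter $k$ the mechanism is $(\varepsilon',\delta)$-DP and has the accuracy stated in part 2. Then $\mathsf{Corr}$ has probability at least $2/3-\beta_+$ on $D_+$. Since $D_-$ is adjacent to each $D_-^i$, the probability of $\mathsf{Corr}$ on $D_-$ is at most $\beta_-+\sum_i(e^{\varepsilon'}\beta_i+\delta)$. Group privacy yields
$$\frac23\le B+e^{2J\varepsilon'}(n+2J)\delta,\qquad\text{where}\quad B=\beta_++e^{2J\varepsilon'}\Big(\beta_-+e^{\varepsilon'}\sum_i\beta_i\Big).$$

We have $e^{2J\varepsilon'}=\mathrm{poly}(k)$. By the choice of $T$,
$$e^{2J\varepsilon'}e^{-\varepsilon_0JT/2}\le e^{-\varepsilon_0J/2}=o(1).$$
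The three lemmas therefore give $\mathbb E[B]=o(1)$ over the oracle. So $\Pr[B\le1/3]\to1$, and with probability one we have $B\le1/3$ for infinitely many $k$. For those $k$, accuracy forces
$$\delta\ge\frac{e^{-2J\varepsilon'}}{3(n+2J)}=\frac1{\mathrm{poly}(k)} .$$
There are countably many efficient mechanisms, and it suffices to consider integer $\varepsilon'$. Hence almost every oracle satisfies both parts. ∎

## 4 Separating CDP and Differential Privacy for General Metrics

In this section an efficient setup algorithm produces public parameters $pp$, which specify the metric and the query. All algorithms receive $pp$. The CDP guarantee holds even against adversaries who know the coins of the setup.

**Theorem 4.** *Suppose Assumption 1 holds, and let $4\le g=o(d/\log k)$. There is an efficient setup algorithm with the following properties.*

1. *Every $pp$ specifies a metric space with property $\mathcal L(d)$ and at most $2^d$ points, and an efficiently computable query $q$ on $\mathcal X^n$ with values in this space.*
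2. *There is an efficient mechanism that, for every $pp$, is $\varepsilon$-PURE-SIM-CDP and $3$-accurate for $q$.*
3. *For every efficient $M$ and every $\varepsilon'=O(\log k)$, the following holds except with negligible probability over $pp$. If $M(pp,\cdot)$ is $(\varepsilon',\delta)$-DP, then on some dataset its error is below $g$ with probability at most $n\delta+\mathrm{negl}(k)$.*

### 4.1 Construction

Set
$$C=\lceil5/c_0\rceil,\qquad\lambda=\min\Big\{\lceil\log k\rceil^2,\Big\lfloor\frac d{2g(C+4)}\Big\rfloor\Big\},\qquad\ell=(C+3)\lambda+1,\qquad n=(g+1)\lambda .$$
Then $\lambda=\omega(\log k)$ and $2g\ell\le d$.

**Stamps.** We combine masking in the style of Naor's commitment [Nao91] with the short signatures of Sahai and Waters [SW14]. Sample $s_0,\dots,s_n\in\{0,1\}^k$ and put $h_i=\mathrm{PRG}(s_i)$. Sample masks $\mu_1,\dots,\mu_n\in\{0,1\}^{3\lambda}$ and a key for $F_K:\{0,1\}^{3\lambda}\to\{0,1\}^{C\lambda}$. The parameters $pp$ consist of $h_0,\dots,h_n$ and obfuscations of the following programs, suitably padded.

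- $\mathsf{Stamp}(i,s,r)$, for $i\in[n]$ and $r\in\{0,1\}^\lambda$: reject unless $\mathrm{PRG}(s)=h_i$. Otherwise put $c=\mathrm{PRG}(r)\oplus\mu_i$ and output $1\|c\|F_K(c)$.
- $\mathsf{Check}(c,t)$: accept if and only if $\mathrm{PRG}(t)=\mathrm{PRG}(F_K(c))$.

A *stamp* is any $\ell$-bit string $1\|c\|F_K(c)$, and $c$ is its *body*. By injectivity, $\mathsf{Check}$ recognizes exactly the stamps. Let $S_i=\{\mathrm{PRG}(r)\oplus\mu_i: r\in\{0,1\}^\lambda\}$.

**Sketches.** Identify $\{0,1\}^\ell$ with the field $\mathbb F$ of order $2^\ell$. For $A\subseteq\mathbb F\setminus\{0\}$, define its BCH sketch
$$\mathrm{sk}(A)=\Big(\sum_{a\in A}a,\ \sum_{a\in A}a^3,\ \dots,\ \sum_{a\in A}a^{4g-1}\Big)\in\mathbb F^{2g}.$$
Clearly $\mathrm{sk}(A\triangle A')=\mathrm{sk}(A)+\mathrm{sk}(A')$. Sets of size at most $2g$ have distinct sketches and can be recovered from them in time $\mathrm{poly}(g,\ell)$ [DORS08].

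Let $|v|$ be the least size of a set with sketch $v$, or $\infty$ if there is none. Then
$$\mathrm{dist}(v,v')=\min\{g,|v+v'|\}$$
is a translation-invariant metric on $\mathbb F^{2g}$.

**The output space.** Call $v$ *locked* if $v=\mathrm{sk}(A)$ for a set $A$ of size at most $g$ that contains no stamp. We represent an unlocked point by the string $v$, and a locked point by the string $(v,s_0)$. The output space is the set of these strings, with the metric $\mathrm{dist}$. It can be recognized efficiently from $pp$.

**Lemma 7.** *The output space has property $\mathcal L(d)$.*

*Proof.* There are $2^{2g\ell}\le2^d$ points, which gives condition 1. Translation invariance gives condition 2, and decoding gives condition 3.

To sample from a ball of radius $r<g$ around $v$, choose a uniform set $E$ of size at most $r$ and take $v+\mathrm{sk}(E)$. For $r\ge g$, take a uniform point of $\mathbb F^{2g}$. If $v$ is locked, its representation supplies $s_0$, so we can represent the result. If $v$ is unlocked and the result is locked, output $v$ instead. We show that this last case has negligible probability.

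For $r\ge g$, at most $2^{g\ell}$ of the $2^{2g\ell}$ points are locked. For $r<g$, suppose the ball contains a locked point. Then $v=\mathrm{sk}(A)$ for a unique $A$ of size at most $2g$. Whenever $v+\mathrm{sk}(E)$ is locked, with underlying set $A'$, uniqueness gives $A=A'\triangle E$. If $E$ were disjoint from $A$, we would have $A\subseteq A'$, and $v$ would be locked. So $E$ must meet $A$, which has probability at most $2g^2/(2^\ell-1)$. ∎

**The query.** Let $\mathcal X=\{0,1\}^k\cup\{\bot\}$. Row $i$ is *correct* if it equals $s_i$, which can be tested using $h_i$. Let $\kappa(D)$ count the correct rows. If $\kappa(D)>0$, let $z(D,r)=\mathsf{Stamp}(i,s_i,r)$ for the first correct row $i$.

Fix distinct nonzero $\ell$-bit strings $e_1,\dots,e_{g+1}$ that begin with $0$. For a stamp $z$, define
$$P(0,z)=\mathrm{sk}(\{e_1,\dots,e_{g+1}\}),\qquad P(j,z)=\mathrm{sk}(\{e_{j+1},\dots,e_{g+1}\}\cup\{z\})\quad(1\le j\le g+1).$$
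All of these points are unlocked, and $P(0,\cdot)$ needs no stamp. Let $L(t)$ be $\lfloor t/\lambda\rfloor$ clipped to $[0,g+1]$. Define
$$q(D)=P\big(L(\kappa(D)),z(D,0^\lambda)\big).$$

### 4.2 A SIM-CDP Algorithm

If $\kappa(D)=0$, the mechanism $M^{\rm CDP}$ outputs $P(0,\cdot)$. Otherwise it samples $Z\leftarrow\mathrm{Geo}(\varepsilon)$ and a uniform $r$, and outputs $P(L(\kappa(D)+Z),z(D,r))$.

**Lemma 8.** *For every $pp$, this mechanism is $3$-accurate and $\varepsilon$-PURE-SIM-CDP.*

*Proof.* Except with negligible probability, $|Z|<\lambda$. The sets underlying the output and $q(D)$ then differ in at most one $e_j$ and two stamps. This proves accuracy.

The simulator outputs $P(L(\kappa(D)+Z),1\|c\|F_K(c))$ for a uniform $c$. It is a post-processing of $\kappa(D)+Z$, so it is $(\varepsilon,0)$-DP. If $\kappa(D)=0$, it agrees with $M^{\rm CDP}$ unless $Z\ge\lambda$. Otherwise the only difference is that $M^{\rm CDP}$ uses $c=\mathrm{PRG}(r)\oplus\mu_i$. The seed is fresh and has length $\omega(\log k)$. By Assumption 1(a), polynomial-size circuits cannot detect this difference, even with $K$ and $\mu_i$ hardwired. ∎

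### 4.3 Infeasibility of Differential Privacy

**Lemma 9.** *Let $I$ be $[n]$ or $[n]\setminus\{i\}$. An efficient algorithm given $pp$ and $(s_j)_{j\in I}$ has negligible probability of outputting either $s_0$ or a stamp whose body lies outside $\bigcup_{j\in I}S_j$. The bound is uniform in $I$.*

*Proof.* The algorithm sees $s_0$ only through $\mathrm{PRG}(s_0)$, which proves the first claim.

Given $K$ and the masks, the second event can be tested in size $2^\lambda\mathrm{poly}(k)$. If $I$ omits $i$, we may therefore replace $h_i$ by a uniform string, at a cost of $2^{-c_0k}$. Except with probability $2^{-2k}$, this string has no preimage. For either choice of $I$, the program $\mathsf{Stamp}$ now evaluates $F_K$ only on $\bigcup_{j\in I}S_j$.

Fix the masks, the row secrets, the strings $h_j$, and a body $c^*$ outside this union. Replace $K$ in both programs by the key punctured at $c^*$, and hardwire $\mathrm{PRG}(F_K(c^*))$ into $\mathsf{Check}$. Neither functionality changes. Next replace $F_K(c^*)$ by a uniform $t^*$, both in the hardwired value and in the success condition. By security of the obfuscator and of $F$, these steps change the probability of producing the stamp with body $c^*$ by at most $2^{-k^{\Omega(1)}}$.

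In the resulting experiment, success means inverting $\mathrm{PRG}$ on a uniform $C\lambda$-bit seed. This has probability at most $2^{-c_0C\lambda}+2^{-2C\lambda}\le2^{1-5\lambda}$. Summing over $c^*$ gives
$$2^{3\lambda}\big(2^{1-5\lambda}+2^{-k^{\Omega(1)}}\big)=\mathrm{negl}(k).\qquad∎$$

*Proof of Theorem 4.* Lemmas 7 and 8 give parts 1 and 2.

For part 3, let $D=(s_1,\dots,s_n)$, and let $D^i$ be $D$ with row $i$ replaced by $\bot$. Let $\mathsf{Trace}_i$ be the set of outputs that decode to a set of size at most $g$ whose first stamp exists and has its body in $S_i$.

The point $q(D)$ is the sketch of a single stamp. So every $v$ with $\mathrm{dist}(v,q(D))<g$ has $|v|\le g$. Either its representation contains $s_0$, or its underlying set contains a stamp. Let $\beta_0$ be the probability, over the coins of $M$, that $M(pp,D)$ has error below $g$ and lies in no $\mathsf{Trace}_i$. By Lemma 9 with $I=[n]$, the expectation of $\beta_0$ over the setup is negligible.

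Let $\beta_i=\Pr[M(pp,D^i)\in\mathsf{Trace}_i]$. The sets $S_i$ are pairwise disjoint except with probability $n^22^{-\lambda}$ over the masks. By Lemma 9 with $I=[n]\setminus\{i\}$, the expectation of $\beta_i$ is also negligible.

By Markov's inequality, $\sum_{i=0}^n\beta_i$ is negligible for all but a negligible fraction of setups. For these setups, privacy bounds the probability of error below $g$ on $D$ by
$$\beta_0+\sum_{i=1}^n(e^{\varepsilon'}\beta_i+\delta)\le n\delta+\mathrm{negl}(k).\qquad∎$$

## 5 Limits of CDP Above Logarithmic Dimension

We now match both lower bounds. The conversions use the smoothing method of [GKY11, BCV16], and their proofs remain valid relative to any oracle or public parameters.

### 5.1 General Metrics

Here the argument of [BCV16] needs only a better choice of radius.

**Theorem 5.** *In a space with property $\mathcal L(d)$, an efficient $\alpha$-accurate $\varepsilon$-IND-CDP mechanism $M$ yields an efficient $(\varepsilon,\mathrm{negl}(k))$-DP mechanism that is $2\lceil d/\log_2k\rceil\alpha$-accurate.*

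*Proof.* Let $J=\lceil d/\log_2k\rceil$. Over the radii $r\in\{J\alpha,(J+1)\alpha,\dots,(2J-1)\alpha\}$, the ratios $V(r+\alpha)/V(r)$ have product $V(2J\alpha)/V(J\alpha)\le2^d$. So one of them is at most $k$.

Obtain a point of the space by running $M$ on a fixed dataset. Around this point, estimate each $V(r)/V(r+\alpha)$ from $k^3$ samples, and choose the radius with the largest estimate. The choice is independent of the input. Except with negligible probability, it satisfies $V(r+\alpha)/V(r)\le4k$.

The new mechanism $\hat M(D)$ outputs a random point of the ball $B(M(D),r)$. It has the stated accuracy. For adjacent $D,D'$ and any set $S$,
$$\begin{aligned}\Pr[\hat M(D)\in S]&\le\sum_{s\in S\cap B(q(D),r+\alpha)}\frac{\Pr[M(D)\in B(s,r)]}{V(r)}+\mathrm{negl}(k)\\&\le e^\varepsilon\Pr[\hat M(D')\in S]+\frac{V(r+\alpha)}{V(r)}\,\mathrm{negl}(k).\end{aligned}$$
The second line applies IND-CDP to the tests for membership in $B(s,r)$. ∎

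### 5.2 The $L_p$ Case

For $p\ge2$, smooth noise saves a square root, much as overlapping Euclidean balls do in [GG00]. Noise of the two kinds used below appears in [GZ21, DK22].

**Theorem 6.** *Fix a rational $p\ge2$ or $p=\infty$, and let $d=\omega(\log k)$. An efficient $\varepsilon$-IND-CDP mechanism $M$ that is $\alpha$-accurate in $\|\cdot\|_p$ on $\mathbb R^d$ yields an efficient $(\varepsilon,\mathrm{negl}(k))$-DP mechanism that is $O(\alpha\sqrt{d/\log k})$-accurate and calls $M$ once.*

*Proof.* Rescale so that $\alpha=\sqrt{\ln k/d}\le1$. We output $M(D)+Z$, where the coordinates of $Z$ are independent with density $f$. Rounding the result to a fine grid is post-processing, and the rounded value can be sampled efficiently up to negligible error.

We choose $f$, a reference density $\rho$ and a constant $\eta>0$ so that the function
$$\Phi(t)=\int f(u)\Big(\frac{f(u)}{\rho(u+t)}\Big)^\eta du$$
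satisfies
$$\prod_{j=1}^d\Phi(v_j)\le k^{O(1)}\qquad\text{whenever }\|v\|_p\le\alpha.\tag{4}$$

*Finite $p$.* Take $f=\rho\propto e^{-|u|^p}$ and $\eta=2^{-p}$. We have $\mathbb E\,e^{|Z_j|^p/2}=2^{1/p}$. By Markov's inequality, $\|Z\|_p\le2$ except with probability $e^{-\Omega(d)}$.

Since $\eta|u+t|^p\le(|u|^p+|t|^p)/2$, we also have $\Phi(t)\le2^{1/p}e^{|t|^p/2}$. Moreover, $\Phi$ is even and twice continuously differentiable, and $\Phi(0)=1$. Hence $\ln\Phi(t)\le O(t^2+|t|^p)$. This gives (4), because $\sum_j(v_j^2+|v_j|^p)\le2d\alpha^2=2\ln k$.

*Infinite $p$.* Take $f(u)=\frac32\max\{0,1-|u|\}^2$, so that $\|Z\|_\infty\le1$. Let $F=f+\alpha^2$ on $[-2,2]$, let $\rho=F/(1+4\alpha^2)$, and let $\eta=1$. Write $f_t(u)=f(u-t)$ for $|t|\le\alpha$. Since $\sqrt f$ is Lipschitz, $|f_t-F|=O(\alpha\sqrt F)$ on $[-2,2]$. Therefore
$$\Phi(t)=(1+4\alpha^2)\int_{-2}^2\Big(2f_t-F+\frac{(f_t-F)^2}F\Big)\le1+O(\alpha^2),$$
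which again gives (4).

In both cases the error is $O(1)=O(\alpha\sqrt{d/\log k})$.

*Privacy.* From now on, $f$ and $\rho$ denote the product densities. Let $Y=M(D)$ and $Y'=M(D')$ for adjacent datasets, and translate so that $q(D)=0$. Fix a constant $c$ and put $\Lambda=k^c$. The density of $Y+Z$ at $s$ is
$$\mathbb E\min\{f(s-Y),\Lambda\rho(s)\}+\mathbb E\max\{0,f(s-Y)-\Lambda\rho(s)\}.$$
By (4) and Markov's inequality, the second term integrates to at most
$$\Pr[f(Z)>\Lambda\rho(Z+Y)]\le k^{O(1)}\Lambda^{-\eta}+\mathrm{negl}(k).$$

The first term vanishes where $\rho(s)=0$, and it has negligible integral outside $[-k,k]^d$. At the remaining points, $\rho(s)\ge2^{-\mathrm{poly}(k)}$. There the first term equals $\Lambda\rho(s)\,\mathbb E\,T_s(Y)$, where
$$T_s(y)=\min\{1,f(s-y)/(\Lambda\rho(s))\}.$$
Up to error $2^{-k}$, this is the acceptance probability of a randomized circuit whose size is bounded by a polynomial independent of $s$. By IND-CDP, there is one negligible $\nu$ such that the first term is at most $e^\varepsilon\,\mathbb Ef(s-Y')+\Lambda\nu\rho(s)$.

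Integrating shows that the mechanism is $(\varepsilon,\delta)$-DP with
$$\delta\le k^c\nu+k^{O(1)-c\eta}+\mathrm{negl}(k).$$
Neither the mechanism nor the constant in the exponent depends on $c$. Since $c$ is arbitrary, the least such $\delta$ is negligible. ∎

## A Missing Proofs

### A.1 Proof of Lemma 2

We use the multi-instance method for bounding non-uniform attacks, as in [CGLQ20]. Fix $i$, a circuit $A$ of size at most $S=2^{\lambda/10}$, and the entire oracle except the table $R=R(i,\cdot)$. Each run of $A$ consults at most $S$ entries of $R$. Let $\Delta(R)$ be its signed distinguishing advantage.

Run $t=\lceil2^{\lambda/2}\rceil$ trials with the same table. In trial $a$, draw a uniform seed $r_a$ and a fresh uniform triple $y_a$, and put $X_a=A(R(r_a))-A(y_a)$. Given $R$, these variables are independent with mean $\Delta(R)$.

Condition instead on the earlier trials and on the entries they exposed, of which there are at most $(2S+1)(t-1)$. If $r_a$ is unexposed, then $R(r_a)$ is a fresh uniform triple. We can then couple the run on $R(r_a)$ with a run on an independent triple so that they agree unless the latter consults entry $r_a$. Hence the conditional mean of $X_a$ is at most $\zeta=3St2^{-\lambda}$. Since $1+X_a\ge0$,
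$$\mathbb E(1+\Delta(R))^t=\mathbb E\prod_{a=1}^t(1+X_a)\le(1+\zeta)^t .$$

As $\zeta=o(2^{-\lambda/4})$, Markov's inequality gives
$$\Pr[\Delta(R)>2^{-\lambda/4}]\le\exp(-\Omega(2^{\lambda/4})).$$
The same bound holds for $-\Delta$. There are $n$ choices of $i$ and $2^{O(S^2)}=2^{O(2^{\lambda/5})}$ circuits. The union bound is summable over $k$, and the Borel–Cantelli lemma completes the proof. ∎
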